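# A SHORT PROOF OF NOTAY'S TWO-GRID EIGENVALUE BOUNDS FOR AGGREGATION-BASED MULTIGRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the aggregation-based two-grid method with an exact coarse solve and one damped Jacobi postsmoothing step. The system matrix is an M-matrix with nonnegative row and column sums and positive definite symmetric part. Notay proved that the eigenvalues of the preconditioned matrix, other than 1, lie in a disk determined by the damping parameter. He also proved that local conditions on the aggregates and on the unaggregated nodes bound their real parts from below. We give a short, self-contained proof of this theorem, with the same constants. A left eigenvector supplies a vector with two orthogonal components, and both bounds are read off from this decomposition. The only tools are Pythagoras' theorem, the Cauchy–Schwarz inequality, and a sum of squares.

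## 1. Introduction

Large sparse linear systems

$$A\mathbf x=\mathbf b \tag{1.1}$$

with a nonsymmetric $n\times n$ M-matrix are produced by upwind discretizations of the convection-diffusion equation $-\nu\Delta u+\mathbf v\cdot\operatorname{grad}(u)=f$. The row sums of $A$ are then nonnegative. For a divergence-free flow the same holds for the column sums, up to a small correction [8, section 2].

Aggregation-based multigrid solves (1.1) by combining a simple smoother with a coarse grid correction that is constant on groups of unknowns. For symmetric matrices, Napov and Notay [5, 6] showed how to control the convergence through a quality measure computed on each group separately. Notay [8, Theorem 3.4] extended this control to M-matrices with nonnegative row and column sums and positive definite symmetric part. His theorem locates the eigenvalues for a two-grid scheme with one damped Jacobi postsmoothing step, and it covers variable and recirculating flows.

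The proof in [8] rests on two general theories: the analysis of nonsymmetric two-grid methods in [7], and the localization theorem in [5]. The first has since been revisited. The survey [9] gives a unified account with new and often shorter proofs, and [10] extends the theory to the field of values. García Ramos, Kehl, and Nabben [1] describe the spectrum through the orthogonal complement of the coarse space; see also [2]. Convergence in norm for nonsymmetric problems, which is a different question, is studied in [3, 4, 12].

In this note we prove the whole of Notay's theorem without either theory. We do not characterize the spectrum, we never use $A^{-1}$, and we introduce no auxiliary two-grid method for the symmetric part. Instead, we write the eigenvalue equation for the *transposed* preconditioned matrix. The formula for the preconditioner then displays an orthogonal decomposition, from which each bound follows in a few lines.

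The scope is that of the original theorem: two grids, one damped Jacobi step, and statements about eigenvalues only. Two conventions that are implicit in [8] are made explicit here. They concern a denominator that has to be positive and a supremum over an empty set.

The setting, the earlier argument, and the new proof are presented in section 2, and section 3 contains concluding remarks. Appendix A shows that the two conventions cannot be dropped.

## 2. Two-grid analysis

### 2.1. General setting

Throughout, $A=(a_{ij})$ is a real $n\times n$ matrix such that $A_S=\frac12(A+A^T)$ is positive definite and, for all $i$,

$$a_{ij}\le 0\quad(j\ne i),\qquad \sum_{j\ne i}|a_{ij}|\le a_{ii},\qquad \sum_{j\ne i}|a_{ji}|\le a_{ii}. \tag{2.1}$$

The last two inequalities say that the row and column sums are nonnegative, so these are the matrices treated in [8, Theorem 3.4].

The matrix $D=\operatorname{diag}(A)$ is positive definite. We equip $\mathbb C^n$ with the inner product $y^*Dx$ and the norm $\|x\|_D=(x^*Dx)^{1/2}$. *Orthogonality always refers to this inner product.*

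Let $G_0,G_1,\dots,G_{n_c}$ be a partition of $\{1,\dots,n\}$. The sets $G_k$ with $k\ge1$ are nonempty and are called aggregates. The set $G_0$, which may be empty, contains the unaggregated nodes. The $n\times n_c$ prolongation $P$ has entries $P_{ik}=1$ if $i\in G_k$ and $P_{ik}=0$ otherwise, and $\mathcal R(P)$ denotes its range in $\mathbb C^n$. The coarse grid matrix $A_c=P^TAP$ is nonsingular, since $x^TA_cx=(Px)^TA_S(Px)>0$ for real $x\neq0$.

For a damping parameter $\omega>0$, the preconditioner is given by

$$B_{TG}^{-1}=\omega D^{-1}+(I-\omega D^{-1}A)\,PA_c^{-1}P^T. \tag{2.2}$$

We write $B_{TG}^{-T}$ for the transpose of this matrix; its invertibility is not needed. The asymptotic convergence factor with optimal scaling is

$$\rho_{\alpha_{\rm opt}}=\min_\alpha\ \max_{\lambda\in\sigma(B_{TG}^{-1}A)}|1-\alpha\lambda| .$$

It remains to define the quality of an aggregate. For $i\ne j$, put $s_{ij}=\frac12|a_{ij}+a_{ji}|=-(A_S)_{ij}$. For a set of nodes $G$, let $A_G^{(S)}$ be the submatrix of $A_S$ indexed by $G$, with $\sum_{j\notin G}s_{ij}$ subtracted from the diagonal entry of each node $i\in G$. This symmetric matrix has nonpositive offdiagonal entries and inherits the nonnegative row sums of $A_S$. It is therefore diagonally dominant and nonnegative definite. For $|G|>1$, set

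$$\mu(G)=\omega^{-1}\sup_{v\notin\mathcal N(A_G^{(S)})}\frac{\sum_{i\in G}a_{ii}\,|v_i-m_G(v)|^2}{v^TA_G^{(S)}v},
\qquad m_G(v)=\frac{\sum_{i\in G}a_{ii}v_i}{\sum_{i\in G}a_{ii}}, \tag{2.3}$$

where $v$ is real and $\mathcal N$ denotes the kernel. If $A_G^{(S)}=0$, we set $\mu(G)=\infty$. Formula (2.3) is (3.12) of [8], with the numerator $v^TD_G\big(I-\mathbf 1_G(\mathbf 1_G^TD_G\mathbf 1_G)^{-1}\mathbf 1_G^TD_G\big)v$ written as a sum.

### 2.2. Summary of previous results

Nothing in this subsection is used in our proof. It serves for comparison and attribution. The argument in [8] has five ingredients.

(a) By [7, Theorem 2.1], the eigenvalues of $B_{TG}^{-1}A$ other than 1 are the reciprocals of the nonzero eigenvalues of $\omega^{-1}A^{-1}D\big(I-P(P^TDP)^{-1}P^TD\big)$.

(b) By [7, Corollary 2.1], they lie in a disk if $\|I-D^{-1/2}AD^{-1/2}\|_2\le1$. This hypothesis is verified in [8, Lemma 3.1].

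(c) By [7, Corollary 2.2], their real parts are bounded below in terms of the two-grid method for $A_S$.

(d) By [5, Theorem 3.2], the constant governing that method is bounded by local quantities, once $A_S$ is suitably split into two nonnegative definite matrices.

(e) A separate diagonal dominance argument bounds the quantity attached to $G_0$.

An alternative to (a) is the result of [1], restated in [2, Theorem 1.1]. It gives the same eigenvalues as those of $\omega\,U^TD^{-1}U\,(U^TA^{-1}U)^{-1}$, where the columns of $U$ form a basis of $\mathcal N(P^T)$.

These two characterizations are the closest relatives of Lemma 2.1 below. That lemma can be viewed as a transposed, inverse-free form of one inclusion in them, and we claim no priority for it as an isolated statement. Our contribution is its direct derivation and the way both bounds are read off from it. Our account of [1, 7, 9, 10] relies on abstracts and on the statements quoted in [2, 8]; the step-by-step comparison is with [8].

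Three elementary ideas are borrowed, and are proved again where they occur. Estimate (2.11) is the norm bound in (b), obtained by Schur's test [11]. Discarding the couplings between aggregates is the idea behind (d) and comes from [5, 6]. The final choice of the scaling $\alpha=(2\omega)^{-1}$ is that of [8].

### 2.3. Analysis

Two properties can be read from (2.2), the first by multiplying on the right by $AP$ and the second by transposing:

$$B_{TG}^{-1}AP=P,\qquad \mathcal R\big(B_{TG}^{-T}-\omega D^{-1}\big)\subset\mathcal R(P). \tag{2.4}$$

They are all that we need to know about the preconditioner.

**Lemma 2.1.** *In the setting of section 2.1, let $\lambda\neq1$ be an eigenvalue of $B_{TG}^{-1}A$. Then there is a vector $u=w+p$, with $p\in\mathcal R(P)$, $w\perp\mathcal R(P)$, and $\|w\|_D=1$, such that*

$$\omega A^Tu=\lambda Dw. \tag{2.5}$$

*Proof.* A matrix and its transpose have the same eigenvalues. Hence there is a $w$ with $\|w\|_D=1$ and

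$$A^TB_{TG}^{-T}Dw=\lambda Dw .$$

Multiply on the left by $P^T$. The first property in (2.4) gives $P^TDw=\lambda P^TDw$, so $P^TDw=0$; that is, $w\perp\mathcal R(P)$. The vector $u=\omega^{-1}B_{TG}^{-T}Dw$ satisfies (2.5), and $u-w\in\mathcal R(P)$ by the second property in (2.4). ∎

The vector $u$ yields both bounds. An undamped Jacobi step for $A^T$ leaves $p$ unchanged and multiplies $w$ by $1-\lambda/\omega$. Such a step cannot increase the norm, so $\lambda$ lies in a disk. On the other hand, $u$ is at distance 1 from the coarse space. Good aggregates then prevent its energy $u^*A_Su$ from being small, and this energy equals $\operatorname{Re}\lambda/\omega$.

**Theorem 2.2** (Notay [8, Theorem 3.4]). *Let $A$ satisfy (2.1) and have positive definite symmetric part. Let $B_{TG}^{-1}$ be given by (2.2), for a partition $G_0,\dots,G_{n_c}$ and some $\omega>0$, and let $\lambda$ be an eigenvalue of $B_{TG}^{-1}A$.*

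(1) *Either $\lambda=1$ or*

$$|\lambda-\omega|\le\omega. \tag{2.6}$$

(2) *Let $\bar\kappa>0$ be such that*

$$a_{ii}\le\omega\bar\kappa\Big(a_{ii}-\sum_{j\ne i}s_{ij}\Big)\quad\text{for all } i\in G_0, \tag{2.7}$$

$$\mu(G_k)\le\bar\kappa\quad\text{for all } k\ge1 \text{ with } |G_k|>1. \tag{2.8}$$

*Then*

$$\operatorname{Re}\lambda\ge\min\big(1,\bar\kappa^{-1}\big). \tag{2.9}$$

*If moreover $\omega\ge\frac12$ and $\bar\kappa\ge1$, then*

$$\rho_{\alpha_{\rm opt}}\le\sqrt{1-\frac1{2\omega\bar\kappa}}\,. \tag{2.10}$$

Condition (2.7) is (3.13) of [8] with the denominator cleared, which is the form used in the proof there; see Appendix A.

*Proof.* Statement (1) and inequality (2.9) are trivial for $\lambda=1$. To prove them for $\lambda\ne1$, take $u=w+p$ from Lemma 2.1.

(1) Let $z=u-D^{-1}A^Tu$, so that $a_{ii}z_i=\sum_{j\ne i}|a_{ji}|\,u_j$. The Cauchy–Schwarz inequality and the column condition in (2.1) give $a_{ii}|z_i|^2\le\sum_{j\ne i}|a_{ji}|\,|u_j|^2$. Summing over $i$ and using the row condition, we obtain

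$$\|z\|_D^2\le\|u\|_D^2. \tag{2.11}$$

By (2.5), $z=(1-\lambda/\omega)\,w+p$. By Pythagoras' theorem, (2.11) therefore reads

$$|1-\lambda/\omega|^2+\|p\|_D^2\le1+\|p\|_D^2,$$

which is (2.6).

(2) Multiply (2.5) on the left by $u^*$ and take real parts. Since $u^*Dw=1$, this gives

$$\operatorname{Re}\lambda=\omega\,u^*A_Su. \tag{2.12}$$

Let $\mathcal G$ be the partition formed by the aggregates and by the singletons $\{i\}$, $i\in G_0$, and write $u_G$ for the restriction of $u$ to $G$. The definition of $A_G^{(S)}$ gives

$$u^*A_Su-\sum_{G\in\mathcal G}u_G^*A_G^{(S)}u_G=\sum s_{ij}\,|u_i-u_j|^2\ge0, \tag{2.13}$$

where the last sum runs over the pairs $i<j$ that lie in different sets of $\mathcal G$.

Let $q\in\mathcal R(P)$ be equal to $m_G(u_G)$ on each aggregate $G$ and to zero on $G_0$. The hypotheses say that

$$\sum_{i\in G}a_{ii}\,|u_i-q_i|^2\le\omega\bar\kappa\;u_G^*A_G^{(S)}u_G\qquad\text{for all }G\in\mathcal G. \tag{2.14}$$

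Indeed, for a singleton in $G_0$ this is (2.7) multiplied by $|u_i|^2$. For an aggregate with one node the left-hand side vanishes. For a larger aggregate it is (2.8): the inequality given by (2.3) extends by continuity to the kernel of $A_G^{(S)}$, which is a proper subspace, and then to complex vectors by separating real and imaginary parts.

Now $u-q=w+(p-q)$ with $p-q\perp w$. Pythagoras' theorem, followed by (2.14), (2.13), and (2.12), yields

$$1\le\|u-q\|_D^2\le\omega\bar\kappa\sum_{G\in\mathcal G}u_G^*A_G^{(S)}u_G\le\omega\bar\kappa\;u^*A_Su=\bar\kappa\operatorname{Re}\lambda .$$

This proves (2.9).

Finally, let $\omega\ge\frac12$ and $\bar\kappa\ge1$. Then every eigenvalue, including 1, satisfies both $\operatorname{Re}\lambda\ge\bar\kappa^{-1}$ and (2.6), and the latter is equivalent to $|\lambda|^2\le2\omega\operatorname{Re}\lambda$. Hence

$$\Big|1-\frac{\lambda}{2\omega}\Big|^2=1-\frac{\operatorname{Re}\lambda}{\omega}+\frac{|\lambda|^2}{4\omega^2}\le1-\frac{\operatorname{Re}\lambda}{2\omega}\le1-\frac1{2\omega\bar\kappa},$$

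and the choice $\alpha=(2\omega)^{-1}$ gives (2.10). ∎

The proof may be compared with the list in section 2.2. Lemma 2.1 takes the place of the spectral characterization (a). The two corollaries imported in (b) and (c) each become one application of Pythagoras' theorem to the same decomposition. The localization theorem (d) reduces to summing (2.14) and using (2.13). Ingredient (e) disappears: once $G_0$ is split into singletons, hypothesis (2.7) is already the required local inequality.

## 3. Conclusions

We have proved Notay's two-grid theorem directly from the formula for the preconditioner. The result concerns one damped Jacobi postsmoothing step and M-matrices with nonnegative row and column sums and positive definite symmetric part. The constants are unchanged, and no result of multigrid theory is invoked.

The proof also explains why the aggregates may be chosen from the symmetric part alone. By (2.12), the real part of each eigenvalue other than 1 is $\omega$ times the $A_S$-energy of a vector at distance 1 from the coarse space. The skew-symmetric part of $A$ influences which vector this is, but the lower bound on the energy holds for all such vectors.

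## Appendix A

We check that the two conventions in our statement do not weaken the theorem of [8].

First, condition (3.13) of [8] is printed as

$$a_{ii}\ge\frac{\bar\kappa}{\bar\kappa-\omega^{-1}}\sum_{j\ne i}s_{ij}\qquad(i\in G_0). \tag{A.1}$$

For $\omega\bar\kappa>1$ this is equivalent to (2.7), and for $\omega\bar\kappa=1$ it is undefined. For $0<\omega\bar\kappa<1$ it holds automatically, and the conclusion can fail. For example, take $A=I$ with $n=2$, $G_0=\{1\}$, $G_1=\{2\}$, $\omega=\frac12$, and $\bar\kappa=1$. Then (A.1) holds, but $B_{TG}^{-1}A=\operatorname{diag}(\frac12,1)$ violates (2.9). Thus (A.1) has to be read with a positive denominator.

Second, if $|G|>1$ and $A_G^{(S)}=0$, the supremum in (2.3) is over the empty set. Our convention $\mu(G)=\infty$ agrees with the matrix test for (2.8) given in [8, section 4], which rejects such an aggregate. Accepting it would make the theorem false.

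To see this, take $A=\operatorname{tridiag}(-1,2,-1)$ with $n=5$, $G_0=\emptyset$, and aggregates $\{2,4\},\{1\},\{3\},\{5\}$. Then $A^{(S)}_{\{2,4\}}=0$. Let

$$u=(\tfrac12,1,0,-1,-\tfrac12)^T,\qquad p=(\tfrac12,0,0,0,-\tfrac12)^T\in\mathcal R(P).$$

One has $Au=\frac32(u-p)$ and $P^TAu=0$, so that

$$B_{TG}^{-1}Au=\tfrac{3\omega}4\,(u-p),\qquad B_{TG}^{-1}Ap=p .$$

Hence $3\omega/4$ is an eigenvalue, and (2.9) fails for $\omega=\frac12$ and $\bar\kappa=1$.
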